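# Scale-Free Sensitivity in Differentially Private Topological Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far one data point can move the persistence diagram of the $L^p$-distance to measure (DTM), with and without a bound on the data. Replacing one point can change the DTM by an arbitrarily large factor. We show that its diagram nevertheless has sensitivity $O(1/k)$ in a scale-invariant weighted bottleneck distance, where $k$ is the number of neighbors. This holds for all data in $\mathbb R^d$, with a constant depending only on $p$. We deduce the exact order of the sensitivity in the bottleneck and log-bottleneck distances for every $p\ge1$. For the usual $L^2$-DTM on bounded data, the bottleneck sensitivity is $k^{-1/2}$ in degree zero but $k^{-3/4}$ in positive degrees. We then give an $\epsilon$-differentially private mechanism that needs no bound on the data and is optimal up to a logarithm on diagrams with a bounded number of bars. The same analysis gives the distribution-free minimax rates for estimating DTM diagrams.

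## 1 Introduction

Persistence diagrams describe the components, loops and voids of a data set across scales. When the data may contain outliers, a standard choice is the diagram of the distance to measure (Chazal et al., 2011), which averages the $p$th powers of the distances to the $k$ nearest data points.

Differential privacy (Dwork et al., 2006) calls for a worst-case form of robustness. Kang et al. (2023), who introduced private persistence diagrams, proved that replacing one point of a data set in a bounded set $E$ moves the DTM diagram by at most $k^{-1/p}\operatorname{diam}E$. They showed that this is sharp for $p=1$ in degree zero, left the case $p>1$ open, and built their mechanism on $p=1$. Its noise is proportional to $\operatorname{diam}E$, so it hides any feature that is very small compared with the domain, however pronounced that feature is.

We ask whether the diameter is needed. *Can one arbitrarily placed point substantially change a feature of the DTM diagram, relative to that feature's own size?* The DTM function has no such stability. It vanishes at a point that occurs $k$ times in the data and becomes positive when one copy is moved. For diagrams in positive degree, however, the answer is no.

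The earlier bounds for DTM diagrams that we know of pass through the function. Chazal, Massart and Michel (2016) control the $p$th power of the DTM, which gives an estimation rate of $n^{-1/(2p)}$ up to logarithms on bounded sets. Chazal et al. (2018) obtain limit laws under regularity assumptions. Vishwanath et al. (2020) define an influence function for diagrams and point out that its boundedness is not guaranteed for the DTM. Other work gains robustness by changing the function (Vishwanath et al., 2022; Mahato and Dhar, 2026) or by letting the mass parameter vary (Blumberg and Lesnick, 2024). Here both are kept fixed.

**Our Contributions:** The key observation is that the DTM is unstable only near an isolated cluster of about $k$ points. There it is almost convex, so it can carry only short bars. Quantifying this trade-off produces the exponents

$$
\alpha=\min\Big\{\frac2{p+2},\frac1p\Big\},\qquad \beta=\min\Big\{\frac3{p+2},\frac{2p-1}{p^2}\Big\}.
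$$

Thus $(\alpha,\beta)=(2/3,1)$ for $p=1$ and $(1/2,3/4)$ for $p=2$, and $\beta>1/p$ whenever $p>1$. The results are as follows.

- We prove that the DTM diagram is a Lipschitz function of the measure, from the discrepancy over balls to a scale-invariant weighted bottleneck distance. No assumption on the support or the moments is needed.
- We show that the bottleneck sensitivity on bounded data has order $k^{-1/p}$ in degree zero and $k^{-\beta}$ in degrees $1,\dots,d-1$. In these positive degrees, the log-bottleneck sensitivity on unbounded data has order $k^{-\alpha}$.
- We give an $\epsilon$-differentially private mechanism for arbitrary data in $\mathbb R^d$ and every $p$, together with upper and lower bounds on its error.
- We show that the minimax estimation rate in positive degree is $n^{-\beta/2}$ in bottleneck distance over measures on a ball, and $n^{-\alpha/2}$ in log-bottleneck distance over all measures.

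**Organization:** Section 2 gives the background. Section 3 contains the sensitivity analysis, and Section 4 applies it to private release and estimation. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

**Notation.** We fix $p\ge1$ and $0<m<1$. Constants in $\lesssim$, $\gtrsim$ and $\approx$ depend only on $p$ and on any subscripts. Open and closed Euclidean balls are $B(x,s)$ and $\bar B(x,s)$. From now on $E=\bar B(0,1)$. The total mass of a measure $\nu$ is $|\nu|$. A data set $D$ of $n$ points is identified with its empirical measure, and then $k=mn$ is assumed to be an integer.

### 2.1 The Distance to a Measure

**Definition 1 (Chazal et al., 2011).** The $L^p$-DTM of a probability measure $\mu$ on $\mathbb R^d$ is $\delta_\mu=F_\mu^{1/p}$, where

$$
F_\mu(x)=\min_{0\le\nu\le\mu/m,\ |\nu|=1}\int|x-\xi|^p\,d\nu(\xi)=\frac1m\int_0^\infty\big(m-\mu(\bar B(x,s))\big)_+\,ps^{p-1}\,ds.\tag{2.1}
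$$

The minimum is attained by the mass nearest to $x$. The function $\delta_\mu$ is 1-Lipschitz and has compact sublevel sets. Put

$$
r_\mu(x)=\inf\{s:\mu(\bar B(x,s))>m\},\qquad \tau(\mu,\mu')=\frac1m\sup_{x,s}\big|\mu(\bar B(x,s))-\mu'(\bar B(x,s))\big|.
$$

For data sets, $\tau(D,D')\le H(D,D')/k$, where $H$ is the Hamming distance. By (2.1),

$$
|F_\mu-F_{\mu'}|\le\tau(\mu,\mu')\max\{r_\mu,r_{\mu'}\}^p.\tag{2.2}
$$

### 2.2 Persistence Diagrams and Their Stability

Let $\mathcal P_q(\mu)$ be the degree-$q$ diagram of the sublevel sets of $\delta_\mu$ in $\mathbb R^d$, in reduced singular homology over a field. Using reduced homology only removes the bar $(\min\delta_\mu,\infty)$ in degree zero. A bar is written $z=(z_1,z_2)$, with birth $z_1$ and death $z_2$.

Every cycle bounds in a large ball, so $z_2<\infty$. If $q\ge1$, then also $z_1>0$. Indeed, $\delta_\mu$ vanishes only at atoms of mass at least $m$. Its low sublevel sets therefore lie in finitely many small disjoint balls, on which $\delta_\mu$ is small.

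The bottleneck distance $d_B$ is the infimum over partial matchings of the largest cost. A matched pair costs $\|z-z'\|_\infty$, and an unmatched bar costs half its length. The log-bottleneck distance $d_{\log}$ is $d_B$ after taking logarithms of both coordinates (Buchet et al., 2016).

The *stability theorem* says that the diagrams of two functions on the same space are within bottleneck distance $\|f-g\|_\infty$, provided that inclusions between sublevel sets at distinct levels have finite rank in homology (Cohen-Steiner et al., 2007; Chazal, de Silva, Glisse and Oudot, 2016). This condition holds for continuous functions on a closed ball and for continuous functions on $\mathbb R^d$ with compact sublevel sets.

If $\mu$ is supported in a closed ball, then moving $x$ radially toward that ball decreases $\delta_\mu(x)$. The diagram can therefore be computed on the ball. For measures on $E$, (2.2) and stability give

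$$
d_B(\mathcal P_q(\mu),\mathcal P_q(\mu'))\le2\,\tau(\mu,\mu')^{1/p}.\tag{2.3}
$$

For data sets differing in one point, this is the bound of Kang et al. (2023).

### 2.3 Differential Privacy

A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\mathbb P(\mathcal M(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in S)$ for all events $S$ whenever $H(D,D')\le1$.

**Proposition 2 (Exponential mechanism: McSherry and Talwar, 2007).** *Let $\pi$ be a probability measure on a countable set. Let $\mathcal L_D\ge0$ be losses on this set with $|\mathcal L_D-\mathcal L_{D'}|\le\Delta$ whenever $H(D,D')\le1$. Drawing $Y$ with probability proportional to $\pi(Y)e^{-\epsilon\mathcal L_D(Y)/(2\Delta)}$ is $\epsilon$-DP, and for every $Y^*$,*

$$
\mathbb E\,\mathcal L_D(Y)\le\mathcal L_D(Y^*)+\frac{2\Delta}\epsilon\Big(1+\log\frac1{\pi(Y^*)}\Big).
$$

## 3 Sensitivity of the Persistence Diagrams of the DTM

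The following example shows that short bars can move quickly.

**Example 3.** Let $p=d=2$. Put $(1-\theta)k$ points at the origin and at least $k$ points at each of $\pm e_1,\pm e_2$. Near the origin,

$$F_D(x)=|x|^2-2\theta\|x\|_\infty+\theta.$$

For small $\theta$ there is a loop with bar $(\sqrt{\theta-\theta^2/2},\sqrt\theta)$, whose length has order $\theta^{3/2}$. Moving one point from the origin to $e_1$ increases $\theta$ by $1/k$. When $\theta\approx k^{-1/2}$, this shifts the bar by about its own length, which is of order $k^{-3/4}$.

### 3.1 Sensitivity in a Weighted Bottleneck Distance

The example suggests discounting the movement of short bars.

**Definition 4 (Weighted bottleneck distance).** Give each bar a position $y$ and a prominence $\ell>0$, and fix an exponent $\gamma>0$. Put

$$\omega(\ell)=\min\{1,\ell\}^\gamma,\qquad \Phi(\ell)=\int_0^\ell\omega.$$

Let an unmatched bar cost $\Phi(\ell)$, and let a matched pair cost

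$$
\operatorname{cost}(z,z')=|\Phi(\ell)-\Phi(\ell')|+\omega(\min\{\ell,\ell'\})\,|y-y'|.
$$

The distance $d_w$ is the infimum over partial matchings of the largest cost.

Set $\kappa=\max\{p/2,p-1\}$, except that $\kappa=1$ when $(p,q)=(1,0)$. We use the following instances of $d_w$.

| Distance | Range | $y$ | $\ell$ | $\gamma$ |
|---|---|---|---|---|
| $d_{\rm rel}$ | $q\ge1$ | $\log z_2$ | $\log(z_2/z_1)$ | $\kappa$ |
| $d_{\rm rel}$ | $q=0$ | $\log z_2$ | $1-(z_1/z_2)^p$ | $\kappa$ |
| $d_{\rm abs}$ | $q\ge1,\ p>1$ | $z_2$ | $z_2-z_1$ | $\kappa(p-1)/(p+\kappa)$ |

The number $1/(1+\gamma)$ equals $\alpha$ in the first row and $\beta$ in the last. Rescaling both diagrams leaves $d_{\rm rel}$ unchanged. Bottleneck distances over general ground metrics are studied by Bubenik and Elchesen (2022), and nonuniform matching bounds by Harker et al. (2019).

**Lemma 5.** *The distance $d_w$ satisfies the triangle inequality. In a matching of cost at most $\eta$, every bar with $\Phi(\ell)\ge2\eta$ has a partner with*

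$$|y-y'|+|\ell-\ell'|\le2^\gamma\eta/\omega(\ell).$$

*For $q\ge1$, we have $d_{\log}\lesssim d_{\rm rel}^{\,\alpha}+d_{\rm rel}$ and $d_B\lesssim d_{\rm abs}^{\,\beta}+d_{\rm abs}$.*

The following theorem is the main result.

**Theorem 6 (Scale-free stability).** *There is a constant $C_p$, depending only on $p$, such that for all $q\ge0$ and all probability measures $\mu,\mu'$ on $\mathbb R^d$,*

$$
d_{\rm rel}(\mathcal P_q(\mu),\mathcal P_q(\mu'))\le C_p\,\tau(\mu,\mu').
$$

*If $p>1$, $q\ge1$ and both measures are supported in $E$, the same bound holds for $d_{\rm abs}$.*

For instance, suppose that a loop dies at twice its birth time or later, and that $j$ data points are replaced arbitrarily, with $j/k$ small. Then its birth and death change by factors $1+O(j/k)$. This holds for every $p$ and in every dimension.

Combining Theorem 6 with Lemma 5, and using (2.3) for $d_B$ when $p=1$, gives bounds in the usual distances.

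**Corollary 7.** *Let $q\ge1$ and $\tau=\tau(\mu,\mu')$. Then $d_{\log}(\mathcal P_q(\mu),\mathcal P_q(\mu'))\lesssim\tau^\alpha+\tau$. For measures on $E$, also $d_B(\mathcal P_q(\mu),\mathcal P_q(\mu'))\lesssim\tau^\beta+\tau$.*

### 3.2 Sharp Sensitivity in the Bottleneck and Log-Bottleneck Distances

Both exponents in Corollary 7 are attained.

**Proposition 8 (Lower bound).** *Let $1\le q\le d-1$ and $m\le1/(2q+3)$. There is $c=c(p,q)>0$ such that, for every integer $1\le j\le ck$, some $D,D'\in E^n$ with $H(D,D')\le(2q+2)j$ satisfy*

$$
d_{\log}(\mathcal P_q(D),\mathcal P_q(D'))\gtrsim_q(j/k)^\alpha,\qquad d_B(\mathcal P_q(D),\mathcal P_q(D'))\gtrsim_q(j/k)^\beta.
$$

Let $\Delta_q$ be the supremum of $d_B(\mathcal P_q(D),\mathcal P_q(D'))$ over $D,D'\in E^n$ with $H(D,D')\le1$. Define $\Delta_q^{\log}$ in the same way, using $d_{\log}$ and allowing arbitrary data in $\mathbb R^d$.

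**Theorem 9 (Exact order of the sensitivity).** *Let $0\le q\le d-1$, let $m\le1/(2q+3)$, and let $k$ be large enough in terms of $p$ and $q$. Then*

$$
\Delta_q\approx_q\begin{cases}k^{-1/p},&q=0,\\ k^{-\beta},&q\ge1.\end{cases}
$$

*Moreover, $\Delta_0^{\log}=\infty$, and $\Delta_q^{\log}\approx_qk^{-\alpha}$ for $q\ge1$.*

Thus, for $p>1$, the bound of Kang et al. (2023) is sharp in degree zero and in no other degree. Proposition 8 and Lemma 5 also show that, for $q\ge1$, neither exponent $\gamma$ in Theorem 6 can be lowered.

## 4 The Exponential Mechanism without a Bound on the Data

In this section $d_w$ is either $d_{\rm rel}$, for arbitrary data in $\mathbb R^d$, or $d_{\rm abs}$, for data in $E$. We treat one degree $q$. Several degrees can be released by dividing the privacy budget.

### 4.1 Construction of the Private Diagram

We replace the fixed grid of Kang et al. (2023) by a base measure that covers all scales and all numbers of bars. Draw $J\ge1$ with probability $2^{-J}$, and independently draw $N\ge0$ with probability $2^{-N-1}$. Then draw $N$ independent pairs $(i,j)\in\mathbb Z\times\mathbb Z_{>0}$ with probabilities proportional to $(1+|i|)^{-2}j^{-2}$.

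Form the bars with coordinates $(y,\ell)=2^{-J}(i,j)$, discarding any pair that does not describe a bar. Let $\pi$ be the law of the resulting diagram. The mechanism draws $\mathcal P_{\rm DP}$ according to

$$
\mathbb P(\mathcal P_{\rm DP}=\mathcal P)\propto\pi(\mathcal P)\exp\Big(-\frac{k\epsilon}{2C_p}\,d_w(\mathcal P,\mathcal P_q(D))\Big).\tag{4.1}
$$

### 4.2 Analysis of the Privacy and Estimation Errors

For $M,\Lambda\ge1$, let $\mathsf{Pers}_{M,\Lambda}$ consist of the diagrams with at most $M$ bars, all satisfying $|y|,\ell\le\Lambda$. The mechanism does not depend on $M$ or $\Lambda$.

**Theorem 10 (Upper bound for the privacy error).** *The mechanism (4.1) is $\epsilon$-DP. If $k\epsilon\ge2$, then for every $D$, all $M,\Lambda\ge1$ and every $\mathcal Q\in\mathsf{Pers}_{M,\Lambda}$,*

$$
\mathbb E\,d_w(\mathcal P_{\rm DP},\mathcal P_q(D))\lesssim d_w(\mathcal Q,\mathcal P_q(D))+\eta,\qquad\text{where }\ \eta=\frac{M\log(\Lambda k\epsilon)}{k\epsilon}.
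$$

If $\mathcal Q$ consists of the $M$ most prominent bars, the first term is at most $\Phi$ of the next prominence. For $d_{\rm rel}$, the scale of the bars enters only through an iterated logarithm, and the diameter of the data does not enter at all.

Suppose that $q\ge1$, $\mathcal P_q(D)\in\mathsf{Pers}_{M,\Lambda}$ and $\eta\le1$. By Lemma 5 and Jensen's inequality, the relative mechanism has expected log-bottleneck error $O(\eta^\alpha)$, and the absolute mechanism has expected bottleneck error $O(\eta^\beta)$. The next theorem shows that these powers of $k\epsilon$ are optimal.

**Theorem 11 (Lower bound for the privacy error).** *Let $1\le q\le d-1$, $m\le1/(2q+3)$ and $\epsilon\le1$, and let $k\epsilon$ be large enough in terms of $p$ and $q$. Every $\epsilon$-DP mechanism $\mathcal M$ satisfies*

$$
\sup_D\mathbb E\,d_{\log}(\mathcal M(D),\mathcal P_q(D))\gtrsim_q(k\epsilon)^{-\alpha},\qquad\sup_D\mathbb E\,d_B(\mathcal M(D),\mathcal P_q(D))\gtrsim_q(k\epsilon)^{-\beta}.
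$$

*The suprema may be restricted to $D\in E^n$ with $\mathcal P_q(D)\in\mathsf{Pers}_{M_q,k\epsilon}$, where $M_q$ depends only on $q$.*

Theorem 6 involves only the masses of balls, so it also controls sampling error.

**Theorem 12 (Estimation error).** *Let $D$ be an i.i.d. sample of size $n$ from any probability measure $\mu$ on $\mathbb R^d$. For every $q\ge0$,*

$$\mathbb E\,d_{\rm rel}(\mathcal P_q(D),\mathcal P_q(\mu))\lesssim m^{-1}\sqrt{d/n}.$$

*If $1\le q\le d-1$, $m\le1/(2q+3)$ and $n$ is large, then*

$$
\inf_{\hat{\mathcal P}}\sup_{\mu}\mathbb E\,d_{\log}(\hat{\mathcal P},\mathcal P_q(\mu))\approx_{d,m}n^{-\alpha/2},\qquad
\inf_{\hat{\mathcal P}}\sup_{\mu(E)=1}\mathbb E\,d_B(\hat{\mathcal P},\mathcal P_q(\mu))\approx_{d,m}n^{-\beta/2}.
$$

*The infima range over all estimators, and $\mathcal P_q(D)$ attains both rates.*

For $p=2$, the bottleneck rate is $n^{-3/8}$, whereas (2.3) gives only $n^{-1/4}$. Theorems 10 and 12 together show that, whenever $\mathcal P_q(\mu)\in\mathsf{Pers}_{M,\Lambda}$,

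$$\mathbb E\,d_{\rm rel}(\mathcal P_{\rm DP},\mathcal P_q(\mu))\lesssim m^{-1}\sqrt{d/n}+\eta.$$

## 5 Discussion

The DTM diagram is more stable than the function that defines it. Prominent bars in positive degree have relative sensitivity $O(1/k)$ for every $p$. Releasing them privately therefore requires neither bounded data nor the choice $p=1$.

The results have several limitations. The constant $C_p$ is not optimized, and we give no efficient sampler for (4.1). We do not claim that the dependence on $M$ is optimal, nor that the weight in degree zero is. The infinite bar has to be omitted, since its birth has unbounded relative sensitivity.

The proofs use the convexity of Euclidean distances. They do not cover general metric spaces or the weighted simplicial approximations of Buchet et al. (2016). Whether those approximations have a similar property is a natural next question.

## Appendix A. Proofs of the Main Results

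### A.1 Proofs of the Results in Section 3.1

**Proof of Lemma 5.** Measure paths in the half-plane $\ell\ge0$ by $\int\omega(\ell)(|dy|+|d\ell|)$. The line $\ell=0$ has length zero and serves as the diagonal. The distance to it is $\Phi(\ell)$. The shortest path from $z$ to $z'$ whose lowest level is $s\le\min\{\ell,\ell'\}$ has length

$$\Phi(\ell)+\Phi(\ell')-2\Phi(s)+\omega(s)|y-y'|.$$

The derivative in $s$ is $s^{\gamma-1}(\gamma|y-y'|-2s)$ for $s<1$ and $-2$ for $s>1$. It can change sign only from positive to negative, so the minimum is at an endpoint. The path distance is therefore

$$\min\{\operatorname{cost}(z,z'),\ \Phi(\ell)+\Phi(\ell')\}.$$

When the second term is smaller, the pair can be left unmatched at no extra cost. Hence $d_w$ is the bottleneck distance of the path metric, and composing matchings gives the triangle inequality.

If $\Phi(\ell)\ge2\eta$, the bar is matched and $\Phi(\ell')\ge\Phi(\ell)/2\ge\Phi(\ell/2)$ by convexity. Thus $\ell'\ge\ell/2$, and

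$$\eta\ge\operatorname{cost}(z,z')\ge2^{-\gamma}\omega(\ell)\big(|y-y'|+|\ell-\ell'|\big).$$

Finally, define $\ell_0$ by $\Phi(\ell_0)=2\eta$, and dissolve the pairs in which both prominences are below $\ell_0$. Unmatched bars now have prominence below $\ell_0$. Matched bars move by at most $2^\gamma\eta/\omega(\ell_0)\le2^\gamma\ell_0$. Since $\ell_0\lesssim\eta^{1/(1+\gamma)}+\eta$, the last assertions follow. ∎

We first prove Theorem 6 for measures with finite support. In that case (2.1) minimizes over a polytope, so $F_\mu$ is the minimum of finitely many convex functions (compare Guibas et al., 2013). Its sublevel sets are finite unions of compact convex sets.

By the functorial nerve theorem (Bauer et al., 2023), these sets have the persistent homology of their nerves. There are thus finitely many bars. Their endpoints lie among the finitely many *critical values* at which the nerve changes. The same applies to the restriction of $F_\mu$ to a finite union of compact convex sets.

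By (2.2), the function is sensitive only where $r_\mu$ is large. The next lemma shows that homology there is short-lived.

**Lemma 13 (Isolated components).** *There are $\theta_0,A>0$, depending only on $p$, with the following property. Let $\mu$ have finite support, let $U>0$, and let $W$ be a component of $\{F_\mu\le U\}$. Suppose that $r_\mu(x_0)^p=U/\theta$ for some $x_0\in W$ and $\theta\le\theta_0$. Then, for every $u\le U$, the inclusion*

$$W\cap\{F_\mu\le u\}\hookrightarrow\{F_\mu\le u+A\theta^{1/\kappa}U\}$$

*is zero in reduced homology of degree $q$.*

**Proof.** Translate and rescale so that $x_0=0$ and $U=1$. Write $F=F_\mu$, $R=r_\mu(0)=\theta^{-1/p}$ and $L=p4^p/R$. Choose $\theta_0$ so that $R\ge40$ and $L\le1/24$.

*Step 1: $F$ is nearly convex.* Let $\nu$ be the restriction of $\mu/m$ to $B(0,R/2)$. Since $\mu(B(0,R))\le m$, we have $|\nu|\le1$. From (2.1) and $F(0)\le1$,

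$$\nu(B(0,s))\ge1-s^{-p}\qquad(0<s\le R/2).$$

In particular, $1-|\nu|\le(2/R)^p$ and $\nu(B(0,20))\ge19/20$.

For $|x|\le R/4$ we have $B(0,R/2)\subseteq B(x,3R/4)\subseteq B(0,R)$. The minimizer in (2.1) thus includes all of $\nu$. On $\bar B(0,R/4)$ we can therefore write $F=g+f$, where

$$
g(x)=\int|x-\xi|^p\,d\nu,\qquad f(x)=\min_{0\le\lambda\le\mu/m-\nu,\ |\lambda|=1-|\nu|}\int|x-\xi|^p\,d\lambda.
$$

The function $g$ is convex. A minimizer for $f(x)$ is supported in $\bar B(x,5R/4)$, because this ball contains $\bar B(0,R)$ and so has $\mu$-mass at least $m$. Using it as a competitor at other points of $\bar B(0,R/4)$ shows that $f$ is Lipschitz there, with constant at most $p(2R)^{p-1}(2/R)^p\le L$.

If $|x|=3$, Minkowski's inequality gives $g(x)^{1/p}\ge3|\nu|^{1/p}-1>1$. Hence $W\subseteq B(0,3)$. Put $S=W\cap\{F\le u\}$, which we may assume nonempty.

*Step 2: the cases $p>1$ and $(p,q)=(1,0)$.* Let $p>1$ and $b=\max\{p,2\}$. For $x,x+v\in B(0,3)$,

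$$g(x+v)\ge g(x)+\nabla g(x)\cdot v+c|v|^b$$

with $c=c(p)>0$. To see this, integrate the corresponding inequality for $|\cdot-\xi|^p$ over $|\xi|<20$, and use convexity for the other $\xi$. For $p\ge2$, that inequality is the standard $p$-uniform convexity of $|\cdot|^p$. For $p<2$, it follows from the lower bound $p(p-1)23^{p-2}$ on the Hessian.

Let $x=\sum t_ix_i$ be a convex combination of points of $S$, and put $v_i=x_i-x$. Then

$$u\ge F(x_i)\ge F(x)+\nabla g(x)\cdot v_i+c|v_i|^b-L|v_i|.$$

Averaging removes the linear term and gives

$$F(x)-u\le\max_{s\ge0}(Ls-cs^b)\lesssim L^{b/(b-1)}\lesssim\theta^{1/\kappa}.$$

The inclusion thus factors through the convex hull of $S$, which is contractible. If $(p,q)=(1,0)$, convexity alone gives $F\le u+6L$ on this hull. That suffices because $\kappa=1$.

*Step 3: convexity across one direction when $p=1$.* Here $g$ may be affine along a segment. We find a family of parallel hyperplanes on which the argument of Step 2 can be repaired.

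Let $e_x(\xi)=(x-\xi)/|x-\xi|$, with $e_x(x)=0$. Call a unit vector $v$ *flat* if, for some $x$, both cones

$$\{\xi:\pm\,e_x(\xi)\cdot v>1/\sqrt2\}$$

have $\nu$-mass greater than $1/3$. Points $\xi,\xi'$ in opposite cones satisfy $|(\xi-\xi')\cdot v|>|\xi-\xi'|/\sqrt2$.

Two flat vectors cannot be orthogonal. Each of their four cones meets a cone of the other pair, since otherwise there would be three disjoint sets of mass greater than $1/3$. A bipartite graph on $2+2$ vertices without isolated vertices has a perfect matching. Hence some $\xi,\xi'$ lie in opposite cones for both vectors, which is impossible if the vectors are orthogonal. We can therefore fix a unit vector $v_0$ such that no unit vector orthogonal to it is flat.

For $x\in B(0,4)$ put

$$G=\int e_x\,d\nu,\qquad Q(v)=\int_{|\xi|<20}\big(|v|^2-(e_x(\xi)\cdot v)^2\big)\,d\nu.$$

With $\zeta=x+v-\xi\neq0$ and $e=e_x(\xi)$, we have

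$$|\zeta|-|x-\xi|-e\cdot v=|\zeta|-e\cdot\zeta\ge\frac{|\zeta|^2-(e\cdot\zeta)^2}{2|\zeta|}=\frac{|v|^2-(e\cdot v)^2}{2|\zeta|}.$$

When $\zeta=0$, both the left side and the last numerator vanish. For $x+v\in B(0,4)$, integration gives

$$g(x+v)\ge g(x)+G\cdot v+Q(v)/48.\tag{A.1}$$

Next let $v\perp v_0$ be a unit vector and put $s=e_x(\xi)\cdot v$. After changing the sign of $v$ if necessary, $\nu\{s<-1/\sqrt2\}\le1/3$. Outside that set, $1-s\le4(1-s^2)$. Therefore

$$\tfrac{19}{20}-G\cdot v\le\int(1-s)\,d\nu\le\tfrac23+\tfrac2{20}+4Q(v).$$

As $Q(v)\le1$, we may replace $Q(v)$ by its square root. By homogeneity,

$$|v|/6\le|G\cdot v|+4\sqrt{Q(v)}\qquad\text{for all }v\perp v_0.\tag{A.2}$$

Now let finitely many points $x_i\in B(0,4)$ lie in one hyperplane orthogonal to $v_0$. We claim that every convex combination $x=\sum t_ix_i$ satisfies

$$F(x)\le\max_iF(x_i)+48^3L^2.\tag{A.3}$$

Suppose that $\eta=F(x)-\max_iF(x_i)>0$. Put $v_i=x_i-x$, $\bar v=\sum t_i|v_i|$ and $\bar Q=\sum t_iQ(v_i)$. By (A.1),

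$$G\cdot v_i+Q(v_i)/48\le L|v_i|-\eta.$$

Since $\sum t_iv_i=0$, this implies

$$\eta\le L\bar v-\bar Q/48,\qquad \sum t_i|G\cdot v_i|=2\sum t_i(G\cdot v_i)_+\le2L\bar v\le\bar v/12.$$

Averaging (A.2) now gives $\sqrt{\bar Q}\ge\bar v/48$. Hence $\eta\le L\bar v-\bar v^2/48^3\le48^3L^2$, proving (A.3).

*Step 4: the case $p=1$, $q\ge1$.* Put $\psi(x)=x\cdot v_0$. Choose finitely many $x_j\in S$ such that the open intervals of radius $L^2$ around the $\psi(x_j)$ cover $\psi(S)$. Take a subordinate partition of unity $(\phi_j)$, and define

$$\chi(t)=\sum_j\phi_j(t)\big(x_j+(t-\psi(x_j))v_0\big),\qquad t\in\psi(S).$$

Each point with nonzero weight in this sum lies in $B(0,4)\cap\{\psi=t\}$. It also satisfies $F\le u+L^2$, because $F$ is 1-Lipschitz. By (A.3), the segment from $x\in S$ to $\chi(\psi(x))$ lies in $\{F\le u+(48^3+1)L^2\}$.

The inclusion of $S$ in this set is thus homotopic to a map through $\psi(S)\subseteq\mathbb R$, which has no homology in positive degrees. Finally, $L^2=16\theta^2=16\theta^{1/\kappa}$. ∎

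We now follow the diagram along a segment of measures. Interpolation is the method of Cohen-Steiner et al. (2007), and metric derivatives along mixtures appear in Vishwanath et al. (2020). Lemma 13 lets us bound the speed of each bar separately.

**Lemma 14 (Speed of a bar).** *Let $\mu,\mu'$ have finite support, with all atoms of mass less than $m$. Put $\mu_t=(1-t)\mu+t\mu'$ and $F_t=F_{\mu_t}$. Fix $t\in[0,1]$, and write $h=\tau(\mu,\mu')|s-t|$. For $s\in[0,1]$ close enough to $t$, the degree-$q$ bars $(u_1,u_2)$ of $F_t$ can be matched to distinct bars $(u_1',u_2')$ of $F_s$ so that the following hold, with $w=1-u_1/u_2$.*

1. *$|u_i'-u_i|\lesssim h\,u_2w^{-\kappa}$ for $i=1,2$.*
2. *If both measures are supported in $\bar B(0,2)$, then $|u_i'-u_i|\lesssim h$ for $i=1,2$.*
3. *If $q\ge1$ and $u_1<u_2/2$, then $|u_1'-u_1|\lesssim h\,u_1$.*

*The other bars of $F_s$ have logarithmic length $O(h)$, where this last constant may depend on the measures and on $t$.*

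**Proof.** Write $r_t=r_{\mu_t}$. The union of the two supports has finitely many subsets. For $s$ near $t$, each subset of $\mu_t$-mass greater than $m$ also has $\mu_s$-mass greater than $m$. Thus $r_s\le r_t$, and (2.2) gives

$$|F_s-F_t|\le h\,r_t^p.\tag{A.4}$$

The function $F_t$ is bounded away from zero, and $r_t\le\delta_{\mu_t}+\operatorname{diam}\operatorname{supp}\mu_t$. Hence $\|\log F_s-\log F_t\|_\infty=O(h)$. Stability gives a matching of logarithmic cost $O(h)$, which covers every bar of $F_t$ when $h$ is small. We show that this matching has properties 1–3.

Fix a bar $(u_1,u_2)$. Choose $0<\eta\le u_1/8$ so that distinct critical values of $F_t$ are more than $2\eta$ apart.

For small $h$, the set $\{F_s\le u_2+\eta\}$ lies in $\{F_t\le u_2+2\eta\}$. Up to level $u_2+\eta$, the unreduced persistence module of $F_s$ is therefore a direct sum over the components of the latter set. So $(u_1',u_2')$ is a finite bar of $F_s|_W$ for one such component $W$.

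By stability on $W$ and (A.4), this bar lies within $h\max_Wr_t^p$ of a bar of $F_t|_W$. The endpoints of that bar are critical values of $F_t$, so for small $h$ they are $u_1$ and $u_2$. Consequently,

$$W\cap\{F_t\le u_1\}\hookrightarrow\{F_t\le u\}$$

is nonzero in reduced homology for all $u\in[u_1,u_2)$.

Apply Lemma 13 with $U=u_2+2\eta\le2u_2$. For each $x\in W$, the number $\theta=U/r_t(x)^p$ satisfies either $\theta>\theta_0$ or $2A\theta^{1/\kappa}\ge w$. Thus $\max_Wr_t^p\lesssim u_2w^{-\kappa}$, which proves 1.

Under the assumption of 2, we have $u_2\le4^p$. On $W$ it follows that $r_t\le\delta_{\mu_t}+4\le12$. This proves 2.

For 3, let $T$ be the union of those components of $\{F_t\le u_1+2\eta\}$ on which $r_t^p\le Ku_1$ throughout. By Lemma 13, we can choose $K=K(p)$ so that the degree-$q$ homology of every other component vanishes in $\{F_t\le3u_1/2\}$. For small $h$, this set lies in $Y=\{F_s\le7u_1/4\}$. Define subspaces of $H_q(Y)$ by

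$$I(u)=\operatorname{im}H_q(\{F_s\le u\}),\qquad J(u)=\operatorname{im}H_q(T\cap\{F_t\le u\}).$$

Take $h$ so small that $\sigma=Ku_1h\le\eta$ and $\{F_s\le u_1+\eta\}\subseteq\{F_t\le u_1+2\eta\}$. For $|u-u_1|\le\eta$, only the part of $\{F_s\le u\}$ inside $T$ contributes to $I(u)$. Since $|F_s-F_t|\le\sigma$ on $T$,

$$J(u-\sigma)\subseteq I(u)\subseteq J(u+\sigma).$$

The space $J$ is constant on $[u_1-2\eta,u_1)$ and on $[u_1,u_1+2\eta]$. Hence $I$ is constant on $[u_1-\eta,u_1-\sigma)$ and on $[u_1+\sigma,u_1+\eta]$.

For small $h$, we have $|u_1'-u_1|<\eta$ and $u_2'>7u_1/4$. So $\dim I$ jumps at $u_1'$, and therefore $|u_1'-u_1|\le\sigma$. ∎

**Proof of Theorem 6.** Write $\tau=\tau(\mu,\mu')$.

*Step 1: measures as in Lemma 14.* Fix $t$ and let $s\to t$. A bar $z$ of $\mathcal P_q(\mu_t)$ corresponds to the bar $(u_1,u_2)=(z_1^p,z_2^p)$ of $F_t$. We claim that its partner satisfies

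$$|y'-y|+|\ell'-\ell|\lesssim h/\omega(\ell).\tag{A.5}$$

For $d_{\rm rel}$ with $q=0$, we have $\ell=w$, and (A.5) follows from property 1. For $d_{\rm rel}$ with $q\ge1$, properties 1 and 3 give $|\log u_i'-\log u_i|\lesssim hw^{-\kappa}$ for both endpoints. This proves (A.5), since $w=1-e^{-p\ell}\approx\min\{1,\ell\}$.

For $d_{\rm abs}$, assume that the measures are supported in $\bar B(0,2)$. Since $w\ge\ell/z_2$, properties 1 and 2 give

$$|z_2'-z_2|\lesssim h\min\{z_2^{1+\kappa}\ell^{-\kappa},\ z_2^{1-p}\}\le h\,\ell^{-\kappa(p-1)/(p+\kappa)}.$$

The last step bounds the minimum by the geometric mean with weights $(p-1)/(p+\kappa)$ and $(1+\kappa)/(p+\kappa)$. The same estimate holds for $z_1$ if $u_1\ge u_2/2$. Otherwise property 3 gives $|z_1'-z_1|\lesssim hz_1\lesssim h$. This proves (A.5) in all cases.

By (A.5), each matched pair has cost $\lesssim h$ for small $h$. Each unmatched bar has $\ell=O(h)$, and so has cost $O(h^{1+\gamma})=o(h)$. Hence, for every $t$,

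$$\limsup_{s\to t}\frac{d_w(\mathcal P_q(\mu_s),\mathcal P_q(\mu_t))}{|s-t|}\le C_p\tau.$$

A curve in a metric space that satisfies this bound at every point of $[0,1]$ is $C_p\tau$-Lipschitz. The theorem follows for these measures.

*Step 2: general measures.* By the Glivenko–Cantelli theorem for balls, $\mu$ and $\mu'$ are limits in $\tau$ of measures on finite subsets of their supports. Convolve both $N$th approximations with the uniform measure on one set of more than $1/m$ points in $B(0,1/N)$. This does not increase $\tau$, changes each DTM by at most $1/N$, and makes all atoms lighter than $m$.

Call the resulting diagrams $\mathcal P_N,\mathcal P_N'$, and put $\mathcal P=\mathcal P_q(\mu)$ and $\mathcal P'=\mathcal P_q(\mu')$. Step 1 gives

$$\limsup_N d_w(\mathcal P_N,\mathcal P_N')\le\eta:=C_p\tau.$$

Choose $R_0$ so that, for large $N$, all the measures involved give $\bar B(0,R_0)$ mass greater than $\max\{m,1-m/2\}$. They then satisfy $r(x)\le|x|+R_0$ and $\delta(x)\ge(|x|-R_0)/2$. By (2.2), the DTMs converge locally uniformly, and their sublevel sets at each level are uniformly bounded.

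Apply stability to the truncations $\min\{\delta,T\}$ on large balls, for arbitrary $T$. It follows that every finite family of bars of $\mathcal P$ is a limit of families of distinct bars of $\mathcal P_N$. It also follows that a compact set off the diagonal eventually contains no more bars of $\mathcal P_N'$ than of $\mathcal P'$.

Let $S$ be a finite family of bars of $\mathcal P$ with $\Phi(\ell)>\eta$. For $\eta'>\eta$ close to $\eta$, the set

$$K(\eta')=\bigcup_{z\in S}\{z':\operatorname{cost}(z,z')\le\eta'\}$$

is compact and avoids the diagonal. For large $N$, the bars approximating $S$ have distinct partners from $\mathcal P_N'$ in $K(\eta')$. Hence $K(\eta')$ contains at least $|S|$ bars of $\mathcal P'$. Diagrams are locally finite, so letting $\eta'\downarrow\eta$ gives the same for $K(\eta)$.

This is Hall's condition, and each bar in question has finitely many possible partners. By Hall (1948), some matching with pair costs at most $\eta$ covers all bars of $\mathcal P$ with $\Phi(\ell)>\eta$. By symmetry, another covers all such bars of $\mathcal P'$. The Cantor–Bernstein alternating-path argument combines them into one matching that covers both families. Thus $d_w(\mathcal P,\mathcal P')\le\eta$. ∎

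### A.2 Proofs of the Results in Section 3.2

Let $V=\{\pm e_1,\dots,\pm e_{q+1}\}$. Let $\upsilon_a$ be the uniform probability measure on $aV$, so that $\upsilon_0$ is the point mass at the origin.

**Lemma 15.** *Let $1\le q\le d-1$. There are $\theta_1,A_1>0$, depending only on $p$ and $q$, with the following property. Let $0<\theta\le\theta_1$ and $\theta+A_1\theta^{1+1/\kappa}\le\theta'\le1$. Put $a=\theta^{1/p}$ if $p<2$, and $a=0$ otherwise. Suppose that*

$$\mu=m(1-\theta)\upsilon_a+\lambda,\qquad\mu'=m(1-\theta')\upsilon_a+\lambda'$$

*are probability measures, where $\lambda,\lambda'$ are supported on $V$ and give each of its points mass at least $m$. Then*

$$d_{\log}(\mathcal P_q(\mu),\mathcal P_q(\mu'))\gtrsim_q\theta^{1/\kappa},\qquad d_B(\mathcal P_q(\mu),\mathcal P_q(\mu'))\gtrsim_q\theta^{1/p+1/\kappa}.$$

**Proof.** Constants in this proof depend on $p$ and $q$. Every sublevel set deformation retracts orthogonally onto its intersection with the span of $V$, so we assume $d=q+1$. Put $g(x)=\int|x-\xi|^p\,d\upsilon_a$. For $|x|\le1/4$ and small $\theta$,

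$$F_\mu(x)=(1-\theta)g(x)+\theta\operatorname{dist}(x,V)^p.\tag{A.6}$$

The same formula holds for $\mu'$ with $\theta'$ in place of $\theta$. In particular, $u_*:=F_\mu(0)\in[\theta,2\theta]$.

We have $\operatorname{dist}(x,V)^p\ge1-p|x|$. The identity $\operatorname{dist}(x,V)^2=1-2\|x\|_\infty+|x|^2$ also gives

$$\operatorname{dist}(x,V)^p\le1-\frac{|x|}{2\sqrt{q+1}}\qquad\text{for }|x|\le\frac1{\sqrt{q+1}}.$$

If $p\ge2$, then $g(x)=|x|^p$. If $p<2$, the Hessian of $g$ at the origin is

$$pa^{p-2}\Big(1+\frac{p-2}{q+1}\Big)I,$$

which is positive definite because $q\ge1$. By scaling, $g(x)-g(0)\approx_qa^{p-2}|x|^2$ for $|x|\le c_0a$. By convexity, $g(x)-g(0)\gtrsim_qa^{p-1}|x|=\theta|x|/a$ for larger $|x|$.

Insert these estimates in (A.6). In both cases, for small $\theta$ and a small constant $c_1$, we get

$$
F_\mu\ge u_*-C\theta^{1+1/\kappa}\ \text{ on }\bar B(0,1/4),\qquad F_\mu\le u_*-c_2\theta^{1+1/\kappa}\ \text{ on }\{|x|=c_1\theta^{1/\kappa}\}.\tag{A.7}
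$$

The sphere in (A.7) does not bound in the complement of the origin. Hence $F_\mu$ has a degree-$q$ bar that is born by level $u_*-c_2\theta^{1+1/\kappa}$ and dies no earlier than $u_*$.

On $\bar B(0,1/4)$,

$$F_{\mu'}-F_\mu\ge(\theta'-\theta)\big((3/4)^p-(1/2)^p\big).$$

For large $A_1$, (A.7) then gives $F_{\mu'}>u_*$ on this ball. The set $\{F_{\mu'}\le u_*\}$ lies within distance $(2\theta)^{1/p}$ of the support, so all of it is near $V$. Near $v\in V$ we have $F_{\mu'}(x)=|x-v|^p$. Up to level $u_*$, the sublevel sets of $F_{\mu'}$ are therefore disjoint balls, and all its degree-$q$ bars are born after $u_*$.

The bar found for $\mu$ is either unmatched or matched to one of these bars. In either case its cost is at least half the length of $[u_*-c_2\theta^{1+1/\kappa},u_*]$, measured in the coordinate $p^{-1}\log u$ for $d_{\log}$ and $u^{1/p}$ for $d_B$. This gives both bounds. ∎

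**Proof of Proposition 8.** Define $\theta_*$ by $A_1\theta_*^{1+1/\kappa}=(2q+2)j/k$. If $c$ is small, then $2(2q+2)/k\le\theta_*\le\theta_1$. Choose $\theta\in[\theta_*/2,\theta_*]$ such that $(1-\theta)k$ is a multiple of $2q+2$.

Let $D$ have $(1-\theta)k$ points distributed according to $\upsilon_a$. Put the other points on $V$, with at least $k$ at each location. This is possible because $n\ge(2q+3)k$. Obtain $D'$ by moving $j$ points from $av$ to $e_1$ for every $v\in V$.

Lemma 15 applies with $\theta'=\theta+(2q+2)j/k$. Since $\theta\approx_q(j/k)^{\kappa/(1+\kappa)}$, its bounds have orders $(j/k)^\alpha$ and $(j/k)^\beta$. ∎

**Proof of Theorem 9.** The upper bounds are (2.3) and Corollary 7. For $q\ge1$, use Proposition 8 with $j=1$ and replace the $2q+2$ points one at a time. By the triangle inequality, one replacement accounts for at least $1/(2q+2)$ of the distance.

For $q=0$, let $D$ have $k$ points at the origin and the others at $e_1$. Its only bar is $(0,1/2)$. Moving one point from the origin to $e_1$ gives

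$$F_{D'}(x)=\min\big\{|x-e_1|^p,\ (1-1/k)|x|^p+|x-e_1|^p/k\big\}.$$

For $k\ge2$, the second function is at least $2^{-p}/k$ everywhere. So no bar of $\mathcal P_0(D')$ is born before $k^{-1/p}/2$. The bottleneck distance is therefore at least $k^{-1/p}/4$, and the log-bottleneck distance is infinite. ∎

### A.3 Proofs of the Results in Section 4

**Proof of Theorem 10.** By Theorem 6 and the triangle inequality, the loss $d_w(\cdot,\mathcal P_q(D))$ has sensitivity at most $C_p/k$. Privacy follows from Proposition 2.

Let $J=\lceil\log_2(k\epsilon)\rceil$. Round both coordinates $y,\ell$ of every bar of $\mathcal Q$ up to multiples of $2^{-J}$. This gives a valid diagram $\mathcal Q^*$ with $d_w(\mathcal Q,\mathcal Q^*)\le2/(k\epsilon)$. The integers that describe it have absolute value at most $2^J\Lambda+1$, so

$$\log(1/\pi(\mathcal Q^*))\lesssim M\log(\Lambda k\epsilon).$$

Apply Proposition 2 with $Y^*=\mathcal Q^*$. ∎

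**Proof of Theorem 11.** We use a two-point group privacy argument, as in Kang et al. (2023). Take $D,D'$ from Proposition 8 with $j=\lceil1/\epsilon\rceil$. The probabilities of any event under $\mathcal M(D)$ and $\mathcal M(D')$ differ by a factor of at most $e^{4q+4}$.

In either metric, let $S,S'$ be the disjoint open balls around the two diagrams whose radius is half the distance between them. Either $\mathbb P(\mathcal M(D')\notin S')\ge1/2$, or

$$\mathbb P(\mathcal M(D)\notin S)\ge\mathbb P(\mathcal M(D)\in S')\ge e^{-4q-4}/2.$$

This gives the lower bounds.

Both data sets have at most $4q+4$ distinct points. Each $F$ is thus a minimum of at most $(4q+4)!$ convex functions, one for each ordering of these points. The nerve theorem then bounds the number of bars by some $M_q$.

By (A.7) and the description of the sublevel sets near $V$, all births are at least $(\theta/2)^{1/p}$. All deaths are at most 2. Hence $|y|,\ell\lesssim_q\log(k\epsilon)$, and both diagrams lie in $\mathsf{Pers}_{M_q,k\epsilon}$ when $k\epsilon$ is large. ∎

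**Proof of Theorem 12.** Balls in $\mathbb R^d$ have VC dimension $d+1$. For a class of VC dimension $v$, the expected uniform deviation of the empirical measure is $O(\sqrt{v/n})$ (Devroye and Lugosi, 2001). Therefore

$$\mathbb E\,\tau(D,\mu)\lesssim m^{-1}\sqrt{d/n}.$$

Theorem 6, Corollary 7 and Jensen's inequality give the upper bounds.

For the lower bounds, apply Lemma 15 with $\theta'-\theta=A_1\theta^{1+1/\kappa}=n^{-1/2}$ and with $\lambda,\lambda'$ uniform on $V$. Each point of $V$ has mass at least $(1-m)/(2q+2)\ge m$, as required. The two diagrams are separated by at least a constant times $n^{-\alpha/2}$ in $d_{\log}$, and a constant times $n^{-\beta/2}$ in $d_B$. On the other hand,

$$\chi^2(\mu'\,\|\,\mu)=\frac1n\Big(\frac m{1-\theta}+\frac{m^2}{1-m+m\theta}\Big)\le\frac4n.$$

The Kullback–Leibler divergence between the laws of the two samples is thus at most 4. The two error probabilities of any test then sum to at least $e^{-4}/2$ (Tsybakov, 2009, Chapter 2). Le Cam's two-point argument completes the proof. ∎
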